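\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Limits on the forcing parameters of the\\ alternating conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating conditional gradient method of D\'iaz Mill\'an, Ferreira and Prudente replaces one projection (ACondG-1) or both projections (ACondG-2) of the alternating projection method by a conditional gradient loop. Three forcing parameters $\gamma,\theta,\lambda$ set the accuracy of this loop. We ask how large they can be if the iterates are to converge to a solution, and we treat two cases. First, the loop may start anywhere. For intersecting sets and constant parameters, convergence is then guaranteed exactly when $\gamma+\theta+2\lambda<1$ and $\gamma+3\theta+2\lambda<2$ for ACondG-1, and exactly when $\gamma+\theta+\lambda<1/2$ for ACondG-2. For disjoint sets and constant $\lambda$, the exact condition is $\lambda<1/2$ and $\sum_k(\gamma_k+\theta_k)<\infty$. Second, the loop starts at the previous iterate and uses the full tolerance. The exact conditions for intersecting sets and constant parameters then become $\gamma+\theta<1$ and $\gamma+\theta<1/2$, with no restriction on $\lambda$. The third parameter may even tend to infinity, and for ACondG-1 its critical growth is linear in the iteration counter. Summability of the other two remains necessary. For every nonsummable sequence $\gamma_k+\theta_k$ that decreases regularly to zero, we construct two disjoint compact convex sets in $\R^3$ on which the iterates of the warm started ACondG-1 method do not converge.
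\end{abstract}

{\bf Keywords:} Convex feasibility problem, conditional gradient method, inexact projections, forcing parameters, counterexamples.

{\bf AMS:} 65K05, 90C25.

\section{Introduction}
Let $A,B\subset\R^n$ be nonempty closed convex sets, with $A$ compact. We consider the problem
\begin{equation}\label{eq:prob}
\mbox{find } (\bar x,\bar y)\in A\times B \mbox{ such that } \|\bar x-\bar y\|=\dist(A,B),
\end{equation}
which is the {\it convex feasibility problem} when the sets intersect. Alternating projections converge to a solution \cite{CG}. D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} proved that this survives when one or both projections are approximated by the {\it conditional gradient (CondG) method} \cite{FW}. Their methods, ACondG-1 and ACondG-2, accept $w\in C$ as a projection of $v$ onto $C$ when
\begin{equation}\label{eq:phi}
\max_{z\in C}\langle v-w,z-w\rangle\le\varphi_k(u,v,w):=\gamma_k\|v-u\|^2+\theta_k\|w-v\|^2+\lambda_k\|w-u\|^2 .
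\end{equation}
Here $u$ is the previous iterate in $C$ and $\gamma_k,\theta_k,\lambda_k\ge0$ are the {\it forcing parameters}. Larger parameters let the inner loop stop earlier, so it matters how large they may be.

Our aim is to find out how far the four convergence theorems of \cite{DFP} can be extended. The answer depends on the starting point of the inner loop, which is an unrestricted input in \cite{DFP}. We speak of a {\it free start} when this point is arbitrary and of a {\it warm start} when it is $u$. In the table below, $\lambda$ is constant, and so are $\gamma$ and $\theta$ in the first two rows.

\begin{center}\small
\begin{tabular}{l|l|l|l}
 & sufficient, by \cite{DFP} & free start & warm start\\ \hline
ACondG-1, & $\theta<\frac12$, & $\gamma+\theta+2\lambda<1$, & $\gamma+\theta<1$\\
$A\cap B\ne\varnothing$ & $\gamma+2\lambda<\frac12$ & $\gamma+3\theta+2\lambda<2$ & \\ \hline
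ACondG-2, & $\theta<\frac14$, \ $\gamma+2\lambda<\frac12$, & $\gamma+\theta+\lambda<\frac12$ & $\gamma+\theta<\frac12$\\
$A\cap B\ne\varnothing$ & $\gamma+\theta+\lambda<\frac12$ & & \\ \hline
both methods, & $\sum(\gamma_k+\theta_k)<\infty$, & $\sum(\gamma_k+\theta_k)<\infty$, & $\sum(\gamma_k+\theta_k)<\infty$\\
$A\cap B=\varnothing$ & $\lambda=0$ (or $\lambda_k<\frac12$ summable) & $\lambda<\frac12$ &
\end{tabular}
\end{center}

We prove that the conditions in the last two columns are sufficient and necessary, with one restriction: in the bottom right entry, necessity is proved for ACondG-1 and for regular sequences $\gamma_k+\theta_k$ (Definition~\ref{def:reg}), such as $1/(k\log k)$. This is our main construction (Theorem~\ref{th:div}). With a warm start we cannot choose the errors, so the set $A$ itself has to make the method commit them, and has to keep them from cancelling.

Since a warm start removes every bound on a constant $\lambda$, we also ask how fast $\lambda_k$ may grow. To keep the statement short, let $\gamma_k=\theta_k=0$. Then ACondG-1 converges if $\limsup\lambda_k/k<1/32$, and ACondG-2 converges if $\lambda_k=o(k/\log\log k)$. Both can fail on disjoint sets with $\lambda_k/k\to1$, and ACondG-1 can fail on intersecting sets with $\lambda_k=16(k+5)$.

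Criteria like \eqref{eq:phi} have since been used in subgradient, gradient projection and Douglas--Rachford methods \cite{AFP1,AFP2,DFU}, with a warm start in \cite{AFP1,DFU}. These papers give sufficient conditions. The closest is \cite{AFP2}, which combines a summability condition on the first two parameters with a bound below $1/2$ on the third. This anticipates the sufficiency part of Theorem~\ref{th:free1e}, although the step size that corresponds to ACondG-1 is excluded there. We know of no earlier necessary conditions for ACondG. For inexact orbits of nonexpansive mappings, examples showing the need for summable errors are given in \cite{PRZ}. Alternating methods with one CondG step per set are studied in \cite{BPW}, where rates for the distance between the iterates are proved. Bolte, Combettes and Pauwels \cite{BCP} showed that the iterates of the CondG method may fail to converge for specially designed smooth convex objectives.

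We borrow three ideas. Cycles are used to delimit regions of parameters in \cite{GDT}. Lemma~\ref{le:jones} adapts an argument of Jones \cite{Jones} for projection pursuit. Lifting a planar configuration by an oscillating extra coordinate is the device of Cominetti, Roshchina and Williamson \cite{CRW} in their counterexample for under-relaxed projections.

Section~\ref{sec:pre} recalls the methods and gives a convergence criterion. Section~\ref{sec:condg} studies the warm started inner loop. Sections~\ref{sec:one} and~\ref{sec:two} contain the results on ACondG-1 and ACondG-2, and Section~\ref{sec:con} lists what remains open.

\bigskip
\noindent{\bf Notation.} $P_C$ is the Euclidean projection onto $C$, $\gap_C(v,w):=\sup_{z\in C}\langle v-w,z-w\rangle$, $d:=\dist(A,B)$ and $\tau_k:=\gamma_k+\theta_k$. We set $\mu:=1$ if $d=0$ and $\mu:=1/2$ if $d>0$.

\section{Preliminaries}\label{sec:pre}
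In this section we state the methods and reduce their convergence to the summability of the gaps. Recall that, for $w\in C$, we have $\gap_C(v,w)\ge0$, with equality exactly when $w=P_C(v)$. For a compact convex set $C$, the procedure $\mathrm{CondG}_C(\varphi_k,u,v)$ starts at some $w_0\in C$ and repeats the following steps for $\ell=0,1,\dots$
\begin{description}
\item[Step 1.] Obtain from a linear optimization (LO) oracle a maximizer $z_\ell$ of $\langle v-w_\ell,\cdot\rangle$ over $C$, and put $g_\ell:=\gap_C(v,w_\ell)$.
\item[Step 2.] If $g_\ell\le\varphi_k(u,v,w_\ell)$, return $w_\ell$.
\item[Step 3.] Put $\alpha_\ell:=\min\{1,g_\ell/\|z_\ell-w_\ell\|^2\}$ and $w_{\ell+1}:=w_\ell+\alpha_\ell(z_\ell-w_\ell)$.
\end{description}
Given $x^0\in A$ and $y^0\in B$, iteration $k=0,1,\dots$ of the outer methods is
$$
y^{k+1}:=\begin{cases}P_B(x^k)&\mbox{(ACondG-1)},\\ \mathrm{CondG}_B(\varphi_k,y^k,x^k)&\mbox{(ACondG-2)},\end{cases}
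\qquad x^{k+1}:=\mathrm{CondG}_A(\varphi_k,x^k,y^{k+1}).
$$
For ACondG-1 we put $y^0:=P_B(x^0)$. For ACondG-2 the set $B$ is compact too.

\begin{definition}
A {\em run} is an infinite sequence $(x^k,y^k)$ generated in this way; in particular, all its inner loops terminate. The run is {\em warm} if $w_0=u$ in every inner loop. It {\em succeeds} if it converges to a solution of Problem~\eqref{eq:prob}.
\end{definition}

The methods in \cite{DFP} halt when an iterate lies in $A\cap B$. This never happens in our examples. If $w_0$ is free, the possible outputs of CondG are exactly the points $w\in C$ that satisfy \eqref{eq:phi}, since we may take $w_0=w$. Hence our sufficient conditions for all runs also cover the smaller tolerance functions allowed in \cite{DFP}. The results on warm runs use the full tolerance \eqref{eq:phi}, as do the experiments in \cite{DFP}.

We merge the iterates by setting $p_{2k}:=y^k$ and $p_{2k+1}:=x^k$. {\it Half-step} $j\ge1$ computes $p_{j+1}$ from $u=p_{j-1}$ and $v=p_j$, and iteration $k$ consists of the half-steps $2k+1$ and $2k+2$. Let $\varepsilon_j:=\gap_C(p_j,p_{j+1})$, where $C=B$ for odd $j$ and $C=A$ for even $j$, and put
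$$
r_j:=\|p_j-p_{j-1}\|^2,\qquad e_j:=r_j-d^2\ge0,\qquad c_j:=\|p_{j+1}-p_{j-1}\|^2,\qquad \G_N:=\sum_{j=1}^N\varepsilon_j .
$$
The sequence $(p_j)$ is bounded, and for each half-step $j$ of iteration $k$,
\begin{equation}\label{eq:eps}
\varepsilon_j\le\gamma_kr_j+\theta_kr_{j+1}+\lambda_kc_j,\qquad\qquad r_{j+1}+c_j-r_j\le2\varepsilon_j .
\end{equation}
The second inequality follows by taking $z=p_{j-1}$ in the definition of the gap. For ACondG-1 we have $\varepsilon_j=0$ for odd $j$. In estimates of partial sums, $O(1)$ denotes a term bounded independently of $N$.

\begin{lemma}\label{le:basic}
Every run satisfies
$$
\sum_{j=1}^Nc_j\le2\G_N+O(1),\qquad\qquad \mu\sum_{j=1}^Ne_j\le2\G_N+O(1).
$$
If $(\G_N)$ is bounded, then the run succeeds and $\sum_je_j<\infty$.
\end{lemma}
\begin{proof}
Summing the second inequality in \eqref{eq:eps} gives the first estimate. Let $(\bar x,\bar y)$ solve \eqref{eq:prob}, and put $q_j:=\bar x$ for odd $j$ and $q_j:=\bar y$ for even $j$. Define
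$$
U_j:=p_j-q_j,\qquad \beta_j:=\langle q_j-q_{j+1},U_j\rangle,\qquad V_j:=\|U_j\|^2+\beta_j .
$$
Since $\bar x=P_A(\bar y)$ and $\bar y=P_B(\bar x)$, we have $\beta_j\ge0$. From $p_j-p_{j+1}=(U_j-U_{j+1})+(q_j-q_{j+1})$ we obtain $e_{j+1}=\|U_j-U_{j+1}\|^2+2\beta_j+2\beta_{j+1}$ and
$$
2\varepsilon_j\ge2\langle p_j-p_{j+1},-U_{j+1}\rangle=V_{j+1}-V_j+\|U_j-U_{j+1}\|^2+\beta_j+\beta_{j+1}\ge V_{j+1}-V_j+\mu e_{j+1},
$$
because all $\beta_j$ vanish when $d=0$. Summation gives the second estimate. If $(\G_N)$ is bounded, then $\sum_je_j<\infty$ and $(V_j)$ converges for every solution. As $e_j\to0$, any cluster point of $(x^k,y^k)$ is a solution. For this solution a subsequence of $(V_j)$ tends to zero, so $V_j\to0$.
\end{proof}

\section{The CondG method with warm start}\label{sec:condg}
We now show that a warm started loop cannot move far without reducing the distance to $v$. Let $w_0=u,w_1,\dots,w_L$ be the points of one loop, with output $w_L$ and third forcing parameter $\lambda$. Put $\Delta(a,b):=\|w_a-v\|^2-\|w_b-v\|^2$ for $a\le b$. The step size rule gives
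\begin{equation}\label{eq:desc}
\Delta(\ell,\ell+1)=2\alpha_\ell g_\ell-\alpha_\ell^2\|z_\ell-w_\ell\|^2\ge\alpha_\ell g_\ell .
\end{equation}
Moreover, $w_b$ is a convex combination of $w_a,z_a,\dots,z_{b-1}$ in which $z_\ell$ has weight at most $\alpha_\ell$. Therefore
\begin{equation}\label{eq:comb}
\langle v'-w_a,w_b-w_a\rangle\le\gap_C(v',w_a)\sum_{\ell=a}^{b-1}\alpha_\ell\qquad\mbox{for every } v'\in\R^n .
\end{equation}

\begin{lemma}\label{le:jones}
If $g_a\le Kg_\ell$ for $a\le\ell<b$, then $\|w_b-w_a\|^2\le(2K-1)\Delta(a,b)$.
\end{lemma}
\begin{proof}
We have $\|w_b-w_a\|^2=2\langle v-w_a,w_b-w_a\rangle-\Delta(a,b)$. By \eqref{eq:comb} and \eqref{eq:desc}, the inner product is at most $K\sum_{\ell=a}^{b-1}\alpha_\ell g_\ell\le K\Delta(a,b)$.
\end{proof}

\begin{lemma}\label{le:loop}
Let $Q:=\lambda\|w_L-u\|^2$ and $\Delta:=\Delta(0,L)$. If $Q>4\lambda\Delta$, then
$$
\sum_{\ell<L}\alpha_\ell\le\frac{4\Delta}{Q}\qquad\mbox{and}\qquad Q\le3\lambda\Delta\Big(1+\log_2\frac{4g_0}{Q}\Big).
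$$
\end{lemma}
\begin{proof}
We claim that $g_\ell>Q/4$ for all $\ell<L$. Otherwise, let $a<L$ be the last index with $g_a\le Q/4$. The loop did not stop at $w_a$, so $\lambda\|w_a-u\|^2<Q/4$. Hence $\|w_L-w_a\|>\|w_L-u\|/2$, and Lemma~\ref{le:jones} with $K=1$ gives $Q<4\lambda\Delta$, a contradiction. The claim and \eqref{eq:desc} prove the first inequality.

Next, split the steps $0,\dots,L-1$ into consecutive blocks, opening a new block whenever $g_\ell$ falls below half of its value at the start of the current block. By the claim, there are at most $1+\log_2(4g_0/Q)$ blocks. Apply Lemma~\ref{le:jones} with $K=2$ to each block, and then the triangle and Cauchy--Schwarz inequalities.
\end{proof}

For a run, let $T_N$ be the sum of $\tau_kr_j$ over the half-steps $j\le N$ that are computed by CondG, where $k$ is the iteration containing $j$.

\begin{corollary}\label{co:warm}
In a warm run, $(e_j)$ is nonincreasing and the following hold.
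\begin{itemize}
\item[(i)] For ACondG-1, if $\limsup\lambda_k/k<\Lambda<\mu/4$, then $\G_N\le T_N+4\sqrt{\Lambda/\mu}\;\G_N+O(1)$.
\item[(ii)] For ACondG-2, if $\lambda_k=o(k/\log\log k)$, then $\G_N\le T_N+\delta\G_N+O(1)$ for every $\delta>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Put $\Delta_j:=e_j-e_{j+1}$ and $Q_j:=\lambda_kc_j$. We have $\Delta_j\ge0$, by \eqref{eq:desc} for the inexact half-steps and by \eqref{eq:eps} for the exact ones. Thus $\varepsilon_j\le\tau_kr_j+Q_j$. Summation by parts and Lemma~\ref{le:basic} give
\begin{equation}\label{eq:abel}
\sum_{j=1}^Nj\Delta_j\le\sum_{j=1}^Ne_j\le\frac2\mu\,\G_N+O(1).
\end{equation}

(i) Let $\sigma:=2\sqrt{\Lambda/\mu}<1$ and $j=2k+2\ge4$. We show that
\begin{equation}\label{eq:Q}
Q_j\le\sigma\varepsilon_{j-2}+\frac{4\lambda_k}{\sigma}(\Delta_{j-1}+\Delta_j).
\end{equation}
We may assume $Q_j>4\lambda_k\Delta_j$. Since $\Delta_j\ge0$,
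$$
c_j\le2\langle y^{k+1}-x^k,x^{k+1}-x^k\rangle=2\langle y^k-x^k,x^{k+1}-x^k\rangle+2\langle y^{k+1}-y^k,x^{k+1}-x^k\rangle .
$$
By \eqref{eq:comb} with $v'=y^k$ and Lemma~\ref{le:loop}, the first term on the right is at most $8\varepsilon_{j-2}\Delta_j/Q_j$. The second is at most $c_j/2+2c_{j-1}$, and $c_{j-1}\le\Delta_{j-1}$ by \eqref{eq:eps}. Hence $Q_j^2\le16\lambda_k\varepsilon_{j-2}\Delta_j+4\lambda_k\Delta_{j-1}Q_j$, so that $Q_j\le4(\lambda_k\varepsilon_{j-2}\Delta_j)^{1/2}+4\lambda_k\Delta_{j-1}$. This implies \eqref{eq:Q}. For large $k$ we have $\lambda_k\le\Lambda(j-1)/2$. Summing \eqref{eq:Q} over even $j\le N$ and using \eqref{eq:abel}, we bound the sum of these $Q_j$ by $(\sigma+4\Lambda/(\mu\sigma))\G_N+O(1)$, as required.

(ii) Let $\delta':=\mu\delta/2$. By \eqref{eq:abel}, it suffices to show that $Q_j\le\delta'j\Delta_j+1/(j\log^2j)$ for large $j$. Suppose that this fails for some large $j$. Then the loop makes at least one step, $\Delta_j>0$, and $Q_j>4\lambda_k\Delta_j$. Let $M$ be the diameter of $A\cup B$. Since $g_0\le M^2$, inequality \eqref{eq:desc} gives $\Delta_j\ge g_0^2/M^2$. Consequently,
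$$
\frac{g_0}{Q_j}\le\frac{M}{\sqrt{\delta'jQ_j}}\le\frac{M\log j}{\sqrt{\delta'}} .
$$
Lemma~\ref{le:loop} now yields $\delta'j\le3\lambda_k\big(1+\log_2(4M\log j/\sqrt{\delta'})\big)=o(j)$, which is false for large $j$.
\end{proof}

Whenever a warm run has bounded $(\G_N)$, the sequence $(e_j)$ is nonincreasing and summable. Thus each convergence result for warm runs below also gives $\|x^k-y^k\|^2-d^2=o(1/k)$.

\section{Forcing parameters for inexact projection onto one set}\label{sec:one}
This section deals with ACondG-1, first for intersecting sets and then for disjoint ones.

\subsection{ACondG-1 with nonempty intersection}
We begin with the exact region for a free start.

\begin{theorem}\label{th:free1}
Let the forcing parameters be constants $\gamma,\theta,\lambda$. Every run of ACondG-1 on every intersecting pair of sets succeeds if and only if
$$
\gamma+\theta+2\lambda<1\qquad\mbox{and}\qquad\gamma+3\theta+2\lambda<2 .
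$$
Otherwise there is a run of period two on two intersecting polytopes in $\R^3$.
\end{theorem}
\begin{proof}
Assume both inequalities. Let $\mathsf a,\mathsf b,\mathsf c$ be the sums of $r_j$, $r_{j+1}$, $c_j$ over even $j\le N$. By \eqref{eq:eps} and Lemma~\ref{le:basic},
$$
\G_N\le\gamma\mathsf a+\theta\mathsf b+\lambda\mathsf c,\qquad \mathsf a+\mathsf b\le2\G_N+O(1),\qquad \mathsf b+\mathsf c-\mathsf a\le2\G_N .
$$
Combining the last two inequalities with weights $1-t$ and $t\in[0,1]$, and using the first, we obtain
\begin{equation}\label{eq:lin}
(1-2t-2\gamma)\mathsf a+(1-2\theta)\mathsf b+(t-2\lambda)\mathsf c\le O(1).
\end{equation}
For $j=2k+2$, let $s:=y^{k+2}-y^{k+1}$. As $\langle x^k-y^{k+1},s\rangle\le0$, we have
$$
0\le r_{j+1}-r_{j+2}=2\langle x^{k+1}-y^{k+1},s\rangle-\|s\|^2\le2\langle x^{k+1}-x^k,s\rangle-\|s\|^2\le c_j .
$$
Hence $\mathsf a-O(1)\le\mathsf b\le\mathsf a+\mathsf c+O(1)$. We insert the lower bound in \eqref{eq:lin} if $\theta\le1/2$, and the upper bound otherwise. With $t_0:=2\lambda+\max\{0,2\theta-1\}$, the result is
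$$
2(1-\gamma-\theta-t)\,\mathsf a+(t-t_0)\,\mathsf c\le O(1).
$$
The two hypotheses say exactly that $t_0<1-\gamma-\theta$. Choosing $t$ between these numbers shows that $\mathsf a$ and $\mathsf c$ are bounded. Then so are $\mathsf b$ and $\G_N$, and Lemma~\ref{le:basic} applies.

For the converse, let $\bar z:=(0,0,1)$ and $A:=\conv\{x_+,x_-,\bar z\}$, where $x_\pm$ are given below.

If $\gamma+\theta+2\lambda\ge1$, take $x_\pm:=(\pm1,1,0)$ and $B:=\conv\{0,\bar z\}$. Then $P_B(x_\pm)=0\notin A$ and
$$
\gap_A(0,x_\mp)=2\le2\gamma+2\theta+4\lambda=\varphi_k(x_\pm,0,x_\mp).
$$

If $\gamma+3\theta+2\lambda\ge2$, take $x_\pm:=(\pm1,\sqrt2,0)$, $y_\pm:=(\pm1,0,0)$ and $B:=\conv\{y_+,y_-,\bar z\}$. Then $P_B(x_\pm)=y_\pm\notin A$ and
$$
\gap_A(y_\pm,x_\mp)=4\le2\gamma+6\theta+4\lambda=\varphi_k(x_\pm,y_\pm,x_\mp).
$$
In both cases there is a run that alternates between $x_+$ and $x_-$.
\end{proof}

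For a warm start and constant parameters, the next theorem shows that the exact condition is $\gamma+\theta<1$.

\begin{theorem}\label{th:warm1}
If $A\cap B\neq\varnothing$ and $\limsup\tau_k+4(\limsup\lambda_k/k)^{1/2}<1$, then every warm run of ACondG-1 succeeds. If $\tau_k\ge1$ for all $k$, then some warm run on two intersecting segments does not succeed.
\end{theorem}
\begin{proof}
Choose $\tau>\limsup\tau_k$ and $\Lambda>\limsup\lambda_k/k$ with $\tau+4\sqrt\Lambda<1$. Only even $j$ occur in $T_N$, and $r_j=e_j$ is nonincreasing. Thus $T_N\le\frac\tau2\sum_{j\le N}e_j+O(1)\le\tau\G_N+O(1)$. By Corollary~\ref{co:warm}(i), $(\G_N)$ is bounded.

For the second claim, take $A:=\conv\{0,(1,1)\}$, $B:=\conv\{0,(1,0)\}$ and $x^0:=(1,1)$. Then $y^1=(1,0)$ and $\gap_A(y^1,x^0)=1=\|y^1-x^0\|^2$, so the iterates never move.
\end{proof}

Linear growth of $\lambda_k$ is the most that can be allowed.

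\begin{theorem}\label{th:lam}
There are intersecting compact convex sets $A,B\subset\R^4$ and a point $x^0\in A$ with the following property. If $\tau_k\le1$ and $\lambda_k\ge16(k+5)$ for all $k$, then ACondG-1 has exactly one warm run from $x^0$, and this run does not converge.
\end{theorem}
\begin{proof}
Starting from $s_0=1/16$, $H_0=1/4$ and $h_0=0$, we define points
$$
x^k=(s_k,H_k,h_k,H_k),\qquad y^{k+1}:=(0,0,h_k,H_k),\qquad z^k:=(-t_k,\,t_k^2/2,\,h_k+\chi_k,\,t_k^2/2),
$$
where $t_k:=s_k/H_k$. The sign $\chi_k$ is $-1$ if $h_k>1$, is $+1$ if $h_k\le0$, and equals $\chi_{k-1}$ otherwise. The recursion is $x^{k+1}:=x^k+\alpha_k(z^k-x^k)$, where
$$
\alpha_k:=\frac{G_k}{\|z^k-x^k\|^2},\qquad G_k:=\langle y^{k+1}-x^k,z^k-x^k\rangle=s_k^2+H_k^2+\frac{H_kt_k^2}2 .
$$
Suppose that $0<t_k\le H_k\le1/4$, as is true for $k=0$. Then $H_k^2\le G_k\le1.2H_k^2$ and $1\le\|z^k-x^k\|^2\le1.25$, so $0.8H_k^2\le\alpha_k\le1.2H_k^2\le0.075$. Moreover,
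$$
s_{k+1}=s_k(1-\alpha_k-\alpha_k/H_k)>0,\qquad(1-\alpha_k)H_k\le H_{k+1}\le(1-\alpha_k/2)H_k .
$$
It follows that $0<t_{k+1}<(1-\alpha_k)t_k\le H_{k+1}$. So these bounds hold for all $k$, and $t_k$ and $H_k$ decrease strictly to zero. Also $H_{k+1}^{-2}\le(1+2.5\alpha_k)H_k^{-2}\le H_k^{-2}+3$, which gives
\begin{equation}\label{eq:al}
\alpha_k\ge\frac{0.8}{3k+16}\ge\frac1{4(k+5)} .
\end{equation}
Since $h_{k+1}=h_k+\chi_k\alpha_k$, the sequence $(h_k)$ stays in $[-0.075,1.075]$ and crosses $[0,1]$ infinitely often.

Let $A$ be the closed convex hull of $x^0$ and all the $z^i$, and let $B:=\{(0,0)\}\times[-3,3]^2$. Then $x^k\in A$ and $y^{k+1}=P_B(x^k)$. The cluster points of $(z^i)$ lie in $A\cap B$. No iterate does, because $H_k>0$ and the second and fourth coordinates agree on $A$. The function $\langle x^k-y^{k+1},\cdot\rangle/H_k$ equals $((t_i-t_k)^2-t_k^2)/2$ at $z^i$, vanishes at the cluster points of $(z^i)$, and is positive at $x^0$. Thus $z^k$ is its only minimizer over $A$.

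Consider the warm loop with $u=x^k$ and $v=y^{k+1}$. Its first gap is $G_k>\|v-u\|^2$, so it moves to $x^{k+1}$. For $z\in A$, we split $y^{k+1}-x^{k+1}=(y^{k+2}-x^{k+1})+(y^{k+1}-y^{k+2})$ and obtain
$$
\langle y^{k+1}-x^{k+1},z-x^{k+1}\rangle\le G_{k+1}+2.15\,\alpha_k+\alpha_k/16\le4\alpha_k,
$$
since $G_{k+1}\le1.2H_k^2\le1.5\alpha_k$. By \eqref{eq:al}, $\lambda_k\|x^{k+1}-x^k\|^2\ge\lambda_k\alpha_k^2\ge4\alpha_k$. Hence the loop returns $x^{k+1}$.
\end{proof}

\subsection{ACondG-1 with empty intersection}
Again we treat the free start first.

\begin{theorem}\label{th:free1e}
Let $\lambda_k\equiv\lambda$. Every run of ACondG-1 on every disjoint pair of sets succeeds if and only if $\lambda<1/2$ and $\sum_k\tau_k<\infty$.
\end{theorem}
\begin{proof}
Under these conditions, \eqref{eq:eps} and Lemma~\ref{le:basic} give $\G_N\le\lambda\sum_{j\le N}c_j+O(1)\le2\lambda\G_N+O(1)$, so $(\G_N)$ is bounded.

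If $\lambda\ge1/2$, take $A:=[-1,1]\times\{1\}$, $B:=\{0\}$ and $x^k:=((-1)^k,1)$. This is a run, because $\gap_A(0,x^{k+1})=2\le4\lambda$. If $\sum_k\tau_k=\infty$, choose a nonconvergent sequence $h_k\in[0,1]$ with $|h_{k+1}-h_k|\le\tau_k$. Take $A:=[0,1]\times\{1\}$, $B:=[0,1]\times\{0\}$ and $x^k:=(h_k,1)$. Then $\gap_A(P_B(x^k),x^{k+1})\le\tau_k$, while the tolerance is at least $\tau_k$.
\end{proof}

\begin{theorem}\label{th:warm1e}
If $\sum_k\tau_k<\infty$ and $\limsup\lambda_k/k<1/32$, then every warm run of ACondG-1 succeeds.
\end{theorem}
\begin{proof}
Here $T_N=O(1)$. Apply Corollary~\ref{co:warm}(i) with some $\Lambda<1/32$, for which $4\sqrt{\Lambda/\mu}<1$.
\end{proof}

The examples in Theorem~\ref{th:free1e} say nothing about warm runs, which would not move at all on those sets. We will show that summability is nevertheless necessary for the following class of sequences.

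\begin{definition}\label{def:reg}
A positive sequence $(\tau_k)$ is {\em regular} if it is nonincreasing and tends to zero, $(k\tau_k)$ is eventually monotone, and $\limsup k(\tau_k/\tau_{k+1}-1)\le1$.
\end{definition}

Up to their first terms, examples are $k^{-p}$ for $0<p\le1$, $1/(k\log^pk)$ for $p>0$, and $1/(k\log k\log\log k)$.

We build a trajectory that zigzags rapidly in the first coordinate, descends towards $B$ in the second, and oscillates slowly in the third. The difficulty is that motion in the third coordinate can increase the gap at the end of a CondG step. Item (ii) of the next lemma says that the gap still falls by a definite amount at every step.

\begin{lemma}\label{le:main}
Let $(\omega_j)_{j\ge1}$ be positive and nonincreasing, with $\omega_j/\omega_{j+1}=1+o(1/j)$ and $\sum_j\omega_j/j=\infty$. Let $B:=\{(0,0)\}\times[-2,2]$. For every large $J$ there are a compact convex set $A\subset\R^3$, disjoint from $B$, and a nonconvergent sequence $(x_j)_{j\ge J}$ in $A$ with the following properties. Write
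$$
y_j:=P_B(x_j),\qquad a_j:=\|x_j-y_j\|^2,\qquad G_j:=\gap_A(y_j,x_j),\qquad\Gamma_j:=G_j/a_j .
$$
\begin{itemize}
\item[(i)] The function $\langle y_j-x_j,\cdot\rangle$ has a unique maximizer $z_j$ over $A$, and $x_{j+1}=x_j+\alpha_j(z_j-x_j)$, where $\alpha_j:=G_j/\|z_j-x_j\|^2\in(0,1)$. Moreover, $j\alpha_j\to1$.
\item[(ii)] $\max\{G_{j+1},\gap_A(y_j,x_{j+1})\}\le\big(1-\frac1{2j}\big)\Gamma_j\,a_{j+1}$.
\item[(iii)] $\Gamma_j\le\omega_{4j}/(4j)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\kappa\in(0,1/8]$ be an absolute constant, to be fixed in Step 4. The symbols $o$, $O$ and $\sim$ refer to $j\to\infty$, with bounds independent of $J$ and $\kappa$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We enlarge $J$ whenever necessary. Define
$$
S_j:=1+\sum_{i<j}\frac{\omega_i}i,\qquad\rho_j:=\sqrt{\omega_j/S_j},\qquad f_j:=\kappa\sin\log S_j,\qquad\psi_j:=\log\frac{S_{j+1}}{S_j}=\log\Big(1+\frac{\rho_j^2}j\Big).
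$$
Then $\rho_j$ decreases strictly to zero, $(f_j)$ does not converge, and
\begin{equation}\label{eq:rho}
\rho_j/\rho_{j+1}=1+o(1/j),\qquad\rho_{j+1}\le e^{-\psi_j/2}\rho_j,\qquad|f_{j+1}-f_j|\le\kappa\psi_j\le\kappa\rho_j^2/j .
\end{equation}

{\it Step 1: the recursion.} The points have the form
$$
x_j=((-1)^js_j,\,H_j,\,h_j),\qquad z_j=(-(-1)^j\rho_j,\,\eta_j,\,f_j).
$$
Put $E_j:=H_j-\eta_j$, $m_j:=f_j-h_j$ and $t_j:=s_j/H_j$. Until Step 3 identifies $G_j$ with the gap, we define
$$
G_j:=s_j(\rho_j+s_j)+H_jE_j,\qquad R_j:=(\rho_j+s_j)^2+E_j^2+m_j^2,\qquad\alpha_j:=G_j/R_j .
$$
The update $x_{j+1}=x_j+\alpha_j(z_j-x_j)$ reads
\begin{equation}\label{eq:rec}
s_j+s_{j+1}=\alpha_j(\rho_j+s_j),\qquad H_{j+1}=H_j-\alpha_jE_j,\qquad h_{j+1}=h_j+\alpha_jm_j .
\end{equation}
We complete it by
\begin{equation}\label{eq:eta}
\eta_{j+1}:=\eta_j-(\rho_j-\rho_{j+1})t_j^*,\qquad t_j^*:=(t_j+t_{j+1})/2 .
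\end{equation}
We start with $H_J:=1$, $m_J:=0$ and $s_J:=\rho_J/(2J)$. As $E_J$ goes from $0$ to $\rho_J^2$, the number $\alpha_J$ goes from $1/(2J+1)$ to $1+o(1)$. So we can choose $E_J\in(0,\rho_J^2)$ with $\alpha_J=(2-1/J)/(2J+1)$. Then $s_{J+1}=(1-1/J)s_J$.

{\it Step 2: asymptotics.} Let $\xi_j:=1-s_{j+1}/s_j$. We prove by induction that $s_j>0$ and
\begin{equation}\label{eq:inv}
\tfrac12\le j\alpha_j\le2,\quad\ \tfrac12\le\xi_j/\alpha_j\le\tfrac32,\quad\ |m_j|\le4\kappa\rho_j^2,\quad\ 0<E_j\le\rho_j^2,\quad\ 1-\tfrac1J+\tfrac1j\le H_j\le1 .
\end{equation}
This holds for $j=J$. Assume it for $j$. By \eqref{eq:rec}, $s_j\sim s_{j+1}\sim\alpha_j\rho_j/2$. Hence $R_j\sim\rho_j^2$ and
\begin{equation}\label{eq:halves}
G_j\sim\alpha_j\rho_j^2,\qquad s_j(\rho_j+s_j)\sim G_j/2,\qquad H_jE_j\sim G_j/2 .
\end{equation}
In particular $E_j\asymp\rho_j^2/j$, $t_j^*\asymp\rho_j/j$ and $0<H_j-H_{j+1}=o(1/j^2)$. From \eqref{eq:rho}--\eqref{eq:eta} we get
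\begin{align*}
E_{j+1}&=(1-\alpha_j)E_j+(\rho_j-\rho_{j+1})t_j^*=(1-\alpha_j+o(1/j))E_j,\\
|m_{j+1}|&=|(1-\alpha_j)m_j+f_{j+1}-f_j|\le4\kappa\rho_j^2\big(1-\tfrac1{4j}\big)\le4\kappa\rho_{j+1}^2 .
\end{align*}
This proves the last three conditions in \eqref{eq:inv} for $j+1$. Next, $\rho_{j+1}+s_{j+1}=(1+o(1/j))(\rho_j+s_j)$, while $E_j^2$ and $m_j^2$ change by $O(\rho_j^4/j)$. Thus $R_{j+1}=(1+o(1/j))R_j$. The two summands of $G_j$ are multiplied by $1-\xi_j+o(1/j)$ and $1-\alpha_j+o(1/j)$, respectively. By \eqref{eq:halves} and \eqref{eq:rec},
\begin{equation}\label{eq:ratios}
\frac{G_{j+1}}{G_j},\quad\frac{\alpha_{j+1}}{\alpha_j}\quad\mbox{and}\quad\frac{s_{j+1}+s_{j+2}}{s_j+s_{j+1}}\qquad\mbox{all equal}\quad1-\frac{\xi_j+\alpha_j}2+o(1/j).
\end{equation}
The second ratio gives $1/\alpha_{j+1}-1/\alpha_j=(1+\xi_j/\alpha_j)/2+o(1)\in[1/2,2]$. The third gives $s_j-s_{j+2}=(\xi_j+\alpha_j+o(1/j))s_j$. Subtracting $s_j-s_{j+1}=\xi_js_j$, we find $\xi_{j+1}\sim\alpha_j\sim\alpha_{j+1}$. This completes the induction.

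Since $\xi_j\sim\alpha_j$, also for $j=J$, we now have $1/\alpha_{j+1}-1/\alpha_j=1+o(1)$. Together with $1/\alpha_J=J+O(1)$ and \eqref{eq:ratios}, this yields
\begin{equation}\label{eq:asy}
\alpha_j\sim\frac1j,\qquad G_j\sim\frac{\rho_j^2}j,\qquad\frac{G_{j+1}}{G_j}=1-\frac{1+o(1)}j,\qquad t_j-t_{j+1}\asymp\frac{\rho_j}{j^2}.
\end{equation}
As $m_j\to0$, the sequence $(h_j)$ does not converge. Also $|h_j|\le2\kappa$, so $y_j=(0,0,h_j)$.

{\it Step 3: the set $A$ and its LO oracle.} Let $A$ be the closed convex hull of $x_J$ and the points $(\pm\rho_i,\eta_i,f_i)$, $i\ge J$. It is compact and contains every $x_j$. Its second coordinate is at least $1/2$, so it misses $B$. For $i,l\ge J$, let $I(i,l)$ be the set of integers $\nu$ with $\min\{i,l\}\le\nu<\max\{i,l\}$. Since $(t_j)$ decreases strictly, \eqref{eq:eta} gives
$$
D(i,l):=(\rho_lt_l-\eta_l)-(\rho_it_l-\eta_i)=\sum_{\nu\in I(i,l)}(\rho_\nu-\rho_{\nu+1})\,|t_l-t_\nu^*| .
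$$
This is positive for $i\neq l$ and increases with $i$ for $i>l$. A direct computation shows that
\begin{equation}\label{eq:lo}
\langle y_l-x_l,z-x_l\rangle\le G_l-H_lD(i,l)\qquad\mbox{for } z=(\pm\rho_i,\eta_i,f_i),
\end{equation}
and for $i=l$ equality holds only at $z=z_l$. It remains to consider $x_J$. For $l>J$ we have $H_J-H_l\ge\alpha_JE_J\sim2s_J^2$, and therefore
\begin{equation}\label{eq:xJ}
\langle y_l-x_l,x_J-x_l\rangle\le s_l^2+s_ls_J-H_l(H_J-H_l)\le s_l^2=o(G_l).
\end{equation}
For $l=J$ the left side is zero. Hence $z_l$ is the unique maximizer over the closure of the generating set, and so over $A$. The gap is $G_l$, and (i) is proved. Since $a_j\asymp1$, we have $\Gamma_j\asymp\omega_j/(jS_j)$. As $S_j\to\infty$ and $\omega_{4j}\sim\omega_j$, item (iii) follows.

{\it Step 4: the gain from the third coordinate.} Let $l:=j+1$, $i\ge J$ and $F:=|f_i-f_l|$. We claim that
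\begin{equation}\label{eq:key}
\alpha_j|m_j|F\le\tfrac12\alpha_jm_j^2+H_lD(i,l).
\end{equation}
We may assume $i\ne l$. Put $\Psi:=\sum_{\nu\in I(i,l)}\psi_\nu$ and $q:=\min\{|i-l|,\lfloor l/2\rfloor\}$, and note that $F\le\kappa\min\{2,\Psi\}$. By \eqref{eq:rho} and \eqref{eq:asy}, the $q$ elements $\nu$ of $I(i,l)$ nearest to $l$ satisfy
$$
\rho_\nu\asymp\rho_j,\qquad\psi_\nu\asymp\rho_j^2/j,\qquad t_\nu-t_{\nu+1}\asymp\rho_j/j^2 .
$$
Remove from $I(i,l)$ the $\lfloor q/2\rfloor$ elements nearest to $l$, and call the remaining interval $I'$. Then $\sum_{\nu\in I'}\psi_\nu\gtrsim\Psi$ and $\rho_{\min I'}\gtrsim\rho_j$, and $|t_l-t_\nu^*|\gtrsim q\rho_j/j^2$ for every $\nu\in I'$. By \eqref{eq:rho},
$$
\sum_{\nu\in I'}(\rho_\nu-\rho_{\nu+1})\ge\rho_{\min I'}\Big(1-\exp\Big(-\frac12\sum_{\nu\in I'}\psi_\nu\Big)\Big)\gtrsim\rho_j\min\{2,\Psi\}.
$$
Thus $D(i,l)\gtrsim q\rho_j^2j^{-2}\min\{2,\Psi\}$, and so
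$$
F\lesssim\frac{\kappa j^2}{q\rho_j^2}\,D(i,l).
$$
If $q=|i-l|$, then also $F\le\kappa\Psi\lesssim\kappa q\rho_j^2/j$. Multiplying the two bounds gives $\alpha_jF^2\lesssim\kappa^2D(i,l)$, and we use $|m_j|F\le(m_j^2+F^2)/2$. Otherwise $q\asymp j$, and \eqref{eq:inv} gives $\alpha_j|m_j|F\lesssim\kappa^2D(i,l)$. Since $H_l\ge1/2$, a small absolute constant $\kappa$ ensures \eqref{eq:key} in both cases.

{\it Step 5: proof of (ii).} Keep $l=j+1$. If $z$ has third coordinate $\zeta$, then
$$
\langle y_j-x_l,z-x_l\rangle=\langle y_l-x_l,z-x_l\rangle-\alpha_jm_j(\zeta-h_l).
$$
For $z=x_J$ this is at most $o(G_j)+16\kappa^2\alpha_j\rho_j^2\le G_j/2$, by \eqref{eq:xJ}. For $z=(\pm\rho_i,\eta_i,f_i)$, write
$$
\zeta-h_l=(f_i-f_l)+(f_l-f_j)+(1-\alpha_j)m_j .
$$
Using \eqref{eq:lo}, \eqref{eq:key} and $1-\alpha_j\ge1/2$, we obtain
$$
\langle y_j-x_l,z-x_l\rangle\le G_l+\alpha_j|m_j|\,|f_l-f_j|=G_{j+1}+O(\rho_j^4/j^2)=G_{j+1}+o(G_j/j).
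$$
By \eqref{eq:asy}, the left side of (ii) is therefore at most $(1-1/j+o(1/j))G_j$. Finally, $a_j=s_j^2+H_j^2$ satisfies $a_j=(1+o(1/j))a_{j+1}$, which proves (ii).
\end{proof}

\begin{theorem}\label{th:div}
Let $B:=\{(0,0)\}\times[-2,2]$.
\begin{itemize}
\item[(a)] Let $(\tau_k)$ be regular with $\sum_k\tau_k=\infty$. There are a compact convex set $A\subset\R^3$, disjoint from $B$, and $x^0\in A$ such that, for every $(\lambda_k)$, ACondG-1 has exactly one warm run from $x^0$, and this run does not converge.
\item[(b)] There are a compact convex set $A\subset\R^3$, disjoint from $B$, a point $x^0\in A$ and a sequence with $\lambda_k^*/k\to1$ such that the same conclusion holds whenever $\tau_k=0$ and $\lambda_k\ge\lambda_k^*$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) If $\inf_{k\ge1}k\tau_k>0$, let every $\omega_k$ equal this infimum. Otherwise $k\tau_k$ eventually decreases, and we put $\omega_k:=k\tau_k$ for large $k$, extended as a constant to the first indices. By regularity, Lemma~\ref{le:main} applies in both cases. Take $J$ so large that $\tau_k\ge\omega_k/k$ and $\tau_{k+1}\ge(1-2/k)\tau_k$ for $k\ge J$. Then $\Gamma_j\le\tau_{4j}$ by item (iii).

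Set $x^0:=x_J$. We show by induction that for each $k$ there is $j$ with
\begin{equation}\label{eq:ind}
x^k=x_j\qquad\mbox{and}\qquad\tau_k\ge\Big(1-\frac1{2j}\Big)\Gamma_j .
\end{equation}
This holds for $k=0$, since $\tau_0\ge\tau_{4J}$. Assume \eqref{eq:ind}. The loop starts at $x_j$ with gap $\Gamma_ja_j$ and tolerance $\tau_ka_j$. If $\tau_k\ge\Gamma_j$, it returns $x_j$. Otherwise, by (i), it moves to $x_{j+1}$. The tolerance there is at least $\tau_ka_{j+1}$, because $a_j\ge\|x_{j+1}-y_j\|^2\ge a_{j+1}$. By (ii) and \eqref{eq:ind}, the loop returns $x_{j+1}$, and $\tau_k\ge\Gamma_{j+1}$.

In both cases $x^{k+1}=x_i$ and $\tau_k\ge\Gamma_i$ for some $i\in\{j,j+1\}$. If $k<4i$, then $\tau_{k+1}\ge\tau_{4i}\ge\Gamma_i$. If $k\ge4i$, then $\tau_{k+1}\ge(1-2/k)\tau_k\ge(1-1/(2i))\Gamma_i$. This completes the induction. Since $\tau_k\to0$, the run eventually leaves each $x_j$. Hence it visits all of them in order and does not converge.

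(b) Apply Lemma~\ref{le:main} with $\omega_j\equiv1$, and set $x^0:=x_J$ and $\lambda_k^*:=1/\alpha_{J+k}$. Suppose that $x^k=x_j$ with $j=J+k$. The first tolerance is zero, so the loop moves to $x_{j+1}$. There the tolerance is $\lambda_k\alpha_jG_j\ge G_j$, which bounds the gap by (ii). Thus $x^{k+1}=x_{j+1}$.
\end{proof}

Theorems~\ref{th:warm1e} and~\ref{th:div}(a) combine into an exact criterion.

\begin{corollary}
Let $(\tau_k)$ be regular and $\limsup\lambda_k/k<1/32$. Every warm run of ACondG-1 on every disjoint pair of sets succeeds if and only if $\sum_k(\gamma_k+\theta_k)<\infty$.
\end{corollary}

\section{Forcing parameters for inexact projections onto two sets}\label{sec:two}
We turn to ACondG-2, so both sets are now compact.

\subsection{ACondG-2 with nonempty intersection}
For constant parameters, two of the three conditions in \cite{DFP} can be dropped, and the remaining one is exact.

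\begin{theorem}
Let the forcing parameters be constants $\gamma,\theta,\lambda$. Every run of ACondG-2 on every intersecting pair of sets succeeds if and only if $\gamma+\theta+\lambda<1/2$.
\end{theorem}
\begin{proof}
By \eqref{eq:eps} and Lemma~\ref{le:basic}, $\G_N\le2(\gamma+\theta+\lambda)\G_N+O(1)$. This proves sufficiency.

For necessity, let $v_0,\dots,v_3\in\R^3$ be the vertices of a regular tetrahedron, with $\|v_i\|^2=3$ and $\langle v_i,v_l\rangle=-1$ for $i\ne l$. Take $A:=\conv\{0,v_1,v_3\}$, $B:=\conv\{0,v_0,v_2\}$ and $p_j:=v_{j\bmod4}$. At every half-step the gap is $4$ and the tolerance is $8(\gamma+\theta+\lambda)$. So this periodic sequence is a run when $\gamma+\theta+\lambda\ge1/2$.
\end{proof}

\begin{theorem}
If $A\cap B\ne\varnothing$, $\limsup\tau_k<1/2$ and $\lambda_k=o(k/\log\log k)$, then every warm run of ACondG-2 succeeds. If $\tau_k\ge1/2$ for all $k$, then some warm run on two intersecting segments does not succeed.
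\end{theorem}
\begin{proof}
Choose $\tau$ with $\limsup\tau_k<\tau<1/2$. Lemma~\ref{le:basic} gives $T_N\le2\tau\G_N+O(1)$. By Corollary~\ref{co:warm}(ii) with $\delta<1-2\tau$, the sequence $(\G_N)$ is bounded.

For the second claim, take $x^0:=(1,0)$, $y^0:=(0,1)$, $A:=\conv\{0,x^0\}$ and $B:=\conv\{0,y^0\}$. Both initial gaps equal $1=\|x^0-y^0\|^2/2$, so the iterates never move.
\end{proof}

\subsection{ACondG-2 with empty intersection}
Most of the results for ACondG-1 carry over.

\begin{theorem}
The following hold for ACondG-2.
\begin{itemize}
\item[(a)] Let $\lambda_k\equiv\lambda$. Every run on every disjoint pair of sets succeeds if and only if $\lambda<1/2$ and $\sum_k\tau_k<\infty$.
\item[(b)] If $\sum_k\tau_k<\infty$ and $\lambda_k=o(k/\log\log k)$, then every warm run succeeds.
\item[(c)] There is a nonconvergent warm run on two disjoint sets in $\R^3$ with $\tau_k\equiv0$ and $\lambda_k/k\to1$.
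\end{itemize}
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{th:free1e} gives (a), since its examples have compact $B$ and an exact projection satisfies \eqref{eq:phi}. Item (b) follows from Corollary~\ref{co:warm}(ii), because $T_N=O(1)$. For (c), take the data of Theorem~\ref{th:div}(b) and $y^0:=P_B(x^0)$. With $\tau_k=0$, a warm loop on the segment $B$ either starts at the exact projection or reaches it in one step. Hence the two methods have the same warm run.
\end{proof}

\section{Conclusions}\label{sec:con}
We have found the exact range of constant forcing parameters for both ACondG methods on intersecting sets, for a free start and for a warm start. With a warm start the parameters play different roles. The sum $\gamma_k+\theta_k$ decides whether the inner loop moves at all, and for disjoint sets its summability cannot in general be dropped. The parameter $\lambda_k$ acts only after the loop has moved, and it may be unbounded.

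Three questions remain open. We do not know the best constant in the linear growth of $\lambda_k$ for ACondG-1; for disjoint sets it lies between $1/32$ and $1$. We do not know whether the factor $\log\log k$ is needed for ACondG-2. Finally, we have not extended Theorem~\ref{th:div}(a) to irregular sequences, or to ACondG-2 with the full tolerance on both sets.

\end{document}
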